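# Nonparanormal Graph Quilting Without Incoherence: Four Blocks Can Require Nearly $\sqrt p$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Quilting estimates a graphical model on $p$ variables from recordings of partially overlapping blocks, as in calcium imaging experiments where many pairs of neurons are never seen together. For nonparanormal data, Chang, Zheng, Dasarathy and Allen (2023) recover the edges among jointly observed pairs from order $\log p$ samples per block, given an incoherence condition and a row-sum bound on an inverse Hessian. With complete data, bounds on degrees and eigenvalues can replace these two conditions. We show that in Graph Quilting they cannot.

We consider models in which the precision matrix and its maximum determinant approximation both have bounded degree and condition number. The observed edge weights are bounded away from zero and are at least four times the distortion caused by the approximation. For every $\epsilon>0$, with bounds that depend only on $\epsilon$, there is a four-block design on which every estimator needs order $p^{1/2-\epsilon}$ samples. The exponent $1/2$ is optimal: a rank-based estimator, which is not computationally efficient, succeeds on every design with $O(\sqrt p\log^2p)$ samples per block. With three blocks $O(\log p)$ samples suffice, and we identify the only overlap pattern that can make four blocks hard. Without the distortion assumption, the same construction shows that unobserved edges of weight $O(p^{-1/2+\epsilon})$ can make an observed edge of constant weight unidentifiable.

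## 1 Introduction

Graphical models are widely used to describe functional connectivity between neurons. In large calcium imaging experiments, the population is recorded in several sessions, each covering one block of neurons. Pairs that share no block have no empirical correlation. Estimating the graph from such data is the Graph Quilting problem of Vinci et al. (2019).

Their Maximum Determinant (MAD$_{\rm GQ}$) approach fits a precision matrix $\widetilde\Theta$ that has no edges among the unobserved pairs. If $\widetilde\Theta$ is entrywise close to the true precision matrix $\Theta$, thresholding it recovers the edges among the observed pairs. Chang et al. (2023) extend the approach to nonparanormal data through rank correlations, and prove exact recovery from order $\log p$ samples per block. Like Ravikumar et al. (2011), they assume an incoherence condition, and their sample size depends on the largest absolute row sum $\kappa_{\widetilde\Gamma}$ of an inverse Hessian. Other approaches rely on low-rank structure (Chang et al., 2022) or on faithfulness within each block (Keret et al., 2026).

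With complete data, incoherence and $\kappa_{\widetilde\Gamma}$ belong to the analysis of the graphical Lasso and are not needed for the problem itself. Other estimators recover well-conditioned graphs of bounded degree and fixed edge strength from $O(\log p)$ samples, including in the nonparanormal case (Cai et al., 2011; Liu et al., 2012; Xue and Zou, 2012). One might expect the same improvement in Graph Quilting. However, the usual argument that avoids incoherence and applies to any block design passes through the Frobenius norm, as in Rothman et al. (2008), and needs order $p\log p$ samples.

In this paper, we show that the worst-case answer lies halfway between, at about $\sqrt p$. We assume that $\Theta$ and $\widetilde\Theta$ are sparse and well-conditioned, and that the observed edges are strong relative to the distortion. Four blocks can then force $p^{1/2-\epsilon}$ samples for every estimator, with degree at most eight and with condition number and edge strength depending only on $\epsilon$. This holds for Gaussian data whose distortion tends to zero. Conversely, under the same assumptions, $O(\sqrt p\log^2p)$ samples per block suffice for every design if computation is unrestricted. For three blocks, for a fixed number of sequential layers, and for every four-block design that avoids one overlap pattern, $O(\log p)$ samples suffice.

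The closest lower bound that we know is that of Ren et al. (2015). They show that an entry of a $d$-sparse precision matrix has minimax error of order $n^{-1/2}+d\log p/n$ with complete data, by hiding weak edges whose second-order effects add up. We borrow this idea, together with the second moment calculation for a planted matching (K and Nazer, 2022; Elimelech and Huleihel, 2023). The new ingredient is a bounded-degree model in which the unobserved correlations amplify these effects by a factor of nearly $\sqrt p$.

Section 2 sets up the problem and describes the estimator. Section 3 states the lower and upper bounds, and Section 4 applies them to several imaging designs. Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 Graph Quilting Without Incoherence

### 2.1 Problem Set-up

A vector $X\in\mathbb R^p$ is nonparanormal if $(f_1(X_1),\dots,f_p(X_p))\sim\mathcal N(0,\Sigma)$ for strictly increasing functions $f_j$ and a positive definite correlation matrix $\Sigma$. Its edge set $E$ is the off-diagonal support of $\Theta=\Sigma^{-1}$.

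A *design* is a family of blocks $V_1,\dots,V_K$ covering $[p]$. We observe $n$ independent copies of $X_{V_k}$ for each $k$, independently across blocks, where $n,p\ge2$. The observed pairs are $O=\bigcup_kV_k\times V_k$, and the goal is to recover $E_O=E\cap O$.

We write $M_O$ for the matrix $M$ with its entries outside $O$ set to zero, and $\circ$ for the entrywise product. The entrywise maximum, spectral and Frobenius norms are $\|\cdot\|_\infty$, $\|\cdot\|_2$ and $\|\cdot\|_F$. The MAD$_{\rm GQ}$ solution is the unique positive definite matrix $\widetilde\Theta=\widetilde\Sigma^{-1}$ with

$$\widetilde\Theta_{O^c}=0,\qquad \widetilde\Sigma_O=\Sigma_O \tag{1}$$

(Dempster, 1972; Grone et al., 1984). Its distortion is $\delta=\max_{(i,j)\in O,\,i\ne j}|\Theta_{ij}-\widetilde\Theta_{ij}|$.

### 2.2 A Rank-Based Elimination Method

Let $\mathcal P$ be the set of symmetric matrices $\Omega$ that are supported on $O$, have at most $d$ nonzero entries per row, have eigenvalues in $[1/\kappa,\kappa]$, and whose inverse has unit diagonal. These are the candidates for $\widetilde\Theta$.

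Put $T(\Omega)=\frac2\pi\arcsin(\Omega^{-1})$, entrywise. If $S$ is the vector of signs of the difference of two observations of block $k$, then $\mathbb E\,SS^\top=T(\widetilde\Theta)_{V_k,V_k}$. This is the identity behind Kendall's tau.

The method rests on an exact linear relation between any two candidates $\Omega,\Omega'$. Denote their inverses by $\Sigma,\Sigma'$ and write $T=T(\Omega)$, $T'=T(\Omega')$. On the space $\mathbb S_O$ of symmetric matrices supported on $O$, define

$$\mathcal L(U)=\tfrac12(\Sigma U\Sigma'+\Sigma'U\Sigma)_O .$$

This operator is self-adjoint. Its spectrum lies in $[\kappa^{-2},\kappa^2]$, because $\langle U,\mathcal LU\rangle=\|\Sigma^{1/2}U\Sigma'^{1/2}\|_F^2$. Moreover,

$$\mathcal L(\Omega-\Omega')=(\Sigma'-\Sigma)_O=J\circ(T'-T)_O,\qquad J_{ij}=\frac\pi2\int_0^1\cos\Big(\frac\pi2\big[(1-x)T_{ij}+xT'_{ij}\big]\Big)dx .$$

Hence the operator $\mathcal R_{\Omega,\Omega'}(U)=J\circ\mathcal L^{-1}(U)$ has norm at most $2\kappa^2$ and satisfies

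$$\langle U,\Omega-\Omega'\rangle=\langle\mathcal R_{\Omega,\Omega'}(U),\,T'-T\rangle\qquad\text{for all }U\in\mathbb S_O. \tag{2}$$

Algorithm 1 tests the directions in (2) on a net of the surviving candidates, in the tradition of Le Cam (1973). Each round halves a bound on the logarithm of the size of the net, which makes the next round more accurate. The tuning parameters, the set $\mathcal U_s$ of sparse directions, and the statistics $\widehat\ell,\ell_\Omega$ are specified in Appendix A.

> **Algorithm 1: Rank-based elimination**
>
> **Input:** blocks, data, parameters $d,\kappa$, and an edge strength $\nu$.
>
> 1. Form sign vectors from disjoint pairs of observations and divide them into batches. Set $\mathcal C=\mathcal P$ and $s=s_0$.
> 2. Take a smallest $\tau$-net $\mathcal C_\tau\subset\mathcal C$ in $\|\cdot\|_\infty$, and let $\mathcal H=\{\mathcal R_{\Omega,\Omega'}(U)/(2\kappa^2):\Omega,\Omega'\in\mathcal C_\tau,\ U\in\mathcal U_s\}$.
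> 3. Using a fresh batch, remove from $\mathcal C$ every $\Omega$ with $|\widehat\ell(H)-\ell_\Omega(H)|>3C_2/\theta$ for some $H\in\mathcal H$.
> 4. If $s>s_*$, halve $s$ and return to step 2. Otherwise choose any $\widehat\Theta\in\mathcal C$, or $\widehat\Theta=I$ if $\mathcal C$ is empty.
>
> **Output:** $\widehat E_O=\{(i,j)\in O:i\ne j,\ |\widehat\Theta_{ij}|>\nu/2\}$.

## 3 Limits of Edge Recovery

We first describe the designs. A *cell* is a maximal set of nodes that belong to exactly the same blocks. For two cells $A,A'$, the product $A\times A'$ lies entirely in $O$ or entirely in $O^c$. A cell is *simplicial* if the nodes observed with it are all pairwise observed.

**Definition 1 (Octahedron).** A design *contains an $m$-octahedron* if there are six disjoint sets $A_1^\pm,A_2^\pm,A_3^\pm$ of $m$ nodes each, such that the unobserved pairs within their union are exactly those between $A_j^+$ and $A_j^-$, for $j=1,2,3$.

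The basic example has $p=6m$ nodes and the four blocks

$$A_1^{s_1}\cup A_2^{s_2}\cup A_3^{s_3},\qquad s_1s_2s_3=+. \tag{3}$$

Here every node is recorded in two of four sessions, and five sixths of the correlation matrix is observed.

**Definition 2 (Reducible design).** A design is *reducible* if, by deleting simplicial cells one at a time, one can reach a collection in which at most two pairs of cells are unobserved and these pairs are disjoint.

We use the following assumptions.

**Assumption 1 (Signal and distortion).** $|\Theta_{ij}|\ge\nu$ for all $(i,j)\in E_O$, and $\delta\le\nu/4$.

This is the weak distortion condition $\delta<\nu/2$ of Chang et al. (2023), with a fixed margin.

**Assumption 2 (Sparsity).** Each row of $\Theta$ and of $\widetilde\Theta$ has at most $d$ nonzero entries.

**Assumption 3 (Conditioning).** The eigenvalues of $\Theta$ and of $\widetilde\Theta$ lie in $[1/\kappa,\kappa]$.

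Assumption 3 takes the place of incoherence and of the row-sum constants. Chang et al. (2023) make two further assumptions, their Assumptions 2 and 3, to locate edges in $O^c$. These play no part in the thresholding argument for $E_O$, and we do not impose them.

**Theorem 1 (Lower bound).** *There is a universal constant $C_0$ with the following property. Let $0<\epsilon\le1/4$ and $\kappa_\epsilon=\epsilon^{-C_0}$. Suppose that the design contains an $m$-octahedron and that*

$$\kappa_\epsilon\, m^{-1/2+\epsilon}\le\nu\le1/\kappa_\epsilon. \tag{4}$$

*If the total sample size satisfies*

$$Kn\le\frac{m^{1/2-\epsilon}}{\kappa_\epsilon\,\nu},$$

*then every estimator has $\mathbb P(\widehat E_O\ne E_O)\ge3/8$ for some Gaussian model that satisfies Assumptions 1–3 with $d=9$ and $\kappa=\kappa_\epsilon$. In addition, this model has $\|\Theta-\widetilde\Theta\|_\infty\le\kappa_\epsilon m^{-1/4+\epsilon/2}$, and the absolute row sums of $\widetilde\Sigma$ are at most $10$.*

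**Theorem 2 (Upper bound for every design).** *Suppose that $\widetilde\Theta\in\mathcal P$. With probability at least $1-1/p$, Algorithm 1 satisfies*

$$\|\widehat\Theta-\widetilde\Theta\|_\infty\le C\left(\frac{\log(pn)}{\sqrt n}+\frac{\sqrt p\,\log^2(pn)}{n}\right).$$

*Consequently, under Assumptions 1–3, $\widehat E_O=E_O$ with this probability whenever*

$$n\ge C'\left(\frac{\sqrt p}{\nu}+\frac1{\nu^2}\right)\log^2(pn).$$

*The constants $C,C'$ are polynomial in $d$ and $\kappa$ and do not depend on the design.*

**Theorem 3 (Reducible designs).** *On a reducible design, under Assumptions 1–3, a rank-based estimator recovers $E_O$ with probability at least $1-1/p$ from $n\ge C(K,d,\kappa,\nu)\log p$ samples per block. The following designs are reducible:*

- *every design whose graph of observed pairs is chordal;*
- *every design with at most three blocks;*
- *every design with four blocks in which, for some two blocks, no node belongs to exactly those two.*

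*Every other four-block design contains an $m$-octahedron, where $m$ is the size of the smallest of its six two-block cells.*

Consider design (3) with $d=9$, $\kappa=\kappa_\epsilon$ and $\nu=1/\kappa_\epsilon$. Let $n^*$ be the least $n$ that allows recovery with probability $2/3$ for all models satisfying Assumptions 1–3. For fixed $\epsilon$ and large $p$, Theorems 1 and 2 give

$$c\,p^{1/2-\epsilon}\le n^*\le C_\epsilon\sqrt p\,\log^2p .$$

With $\epsilon=1/\log p$, the condition number and $1/\nu$ are polylogarithmic, and $n^*$ equals $\sqrt p$ up to polylogarithmic factors. The two bounds also have the same dependence on $\nu$ throughout the range (4).

For fixed $\epsilon$ and $\nu$, the hard models keep every quantity in the $E_O$ guarantee of Chang et al. (2023) under control, except the incoherence parameter and $\kappa_{\widetilde\Gamma}$. Thus no estimator can dispense with both of these and keep a logarithmic sample size.

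Our last result concerns Assumption 1 itself. Vinci et al. (2019) show that weak distortion holds when the unobserved edges are weak enough. Chang et al. (2023) take this to suggest that it is likely to hold whenever the strong edges are observed. In the worst case, "weak enough" means about $p^{-1/2}$.

**Theorem 4 (Tolerance to unobserved edges).**

*(a) On any design, suppose that $\Theta$ has at most $d$ nonzero entries per row and eigenvalues in $[1/\kappa,\kappa]$. If $\sqrt{dp}\,\|\Theta_{O^c}\|_\infty\le1/(4\kappa)$, then $\delta\le2\kappa^2\sqrt{dp}\,\|\Theta_{O^c}\|_\infty$.*

*(b) Suppose that the design contains an $m$-octahedron, $0<\epsilon\le1/4$, and (4) holds. Then there are two Gaussian models with the same $\Sigma_O$ but different $E_O$. Both satisfy Assumptions 2 and 3 with $d=9$ and $\kappa=\kappa_\epsilon$. In both, the edges in $O$ have magnitude at least $\nu$, and $\|\Theta_{O^c}\|_\infty\le\kappa_\epsilon\nu m^{-1/2+\epsilon}$.*

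To prove Theorem 1, we attach one unobserved correlation to each edge of a binary tree. A constant change at the root creates an observed edge. Smaller changes further down cancel the unobserved precision entries that it would also create. The required change shrinks by a factor close to $1/\sqrt2$ per level, so only about $m^{-1/2+\epsilon}$ is left at each leaf. We absorb this remainder into the second-order effect of a random matching that is too weak to detect.

## 4 Calcium Imaging Examples

The theorems separate recording designs that look similar. These are worst-case statements, and the hard models are not meant to resemble cortical circuits.

*Sequential layers.* If the neurons are ordered by depth and every block is an interval, the graph of observed pairs is chordal. For a fixed number of layers, order $\log p$ samples suffice under Assumptions 1–3.

*A tiled plane.* Cover $[0,3]^2$ by the four tiles whose sides are $[0,2]$ or $[1,3]$. The graph of observed pairs is generally not chordal. However, no neuron lies in two diagonally opposite tiles and no others. The design is therefore reducible, and order $\log p$ samples again suffice.

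*A tiled volume.* Cover $[0,3]^3$ by the eight analogous boxes. Let $A_j^-$ and $A_j^+$ consist of the neurons whose $j$th coordinate is below $1$ or above $2$, respectively, and whose other two coordinates lie in $[1,2]$. For evenly spread neurons, these sets give an octahedron with $m$ of order $p$. Theorem 1 applies.

*One additional session.* Adding the block $A_1^+\cup A_1^-$ to design (3) makes it reducible. This block is smaller than each of the original four, yet it lowers the worst-case sample size from nearly $\sqrt p$ to order $\log p$.

## 5 Discussion

We have determined how far the edge recovery guarantee for nonparanormal Graph Quilting can be extended when only sparsity, conditioning and weak distortion are assumed. The logarithmic sample size survives on reducible designs. In general it must be replaced by $\sqrt p$, up to the factors stated above, and four blocks already force this.

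Several questions remain. We do not know a polynomial-time estimator that attains Theorem 2, nor the exact exponent of $p$ for a given degree and condition number. Our classification of overlap patterns is complete only for at most four blocks. Finally, our results concern $E_O$ and do not address the minimal superset of the edges in $O^c$.

## Appendix A: Algorithmic Details

The constants $C_1,C_2\ge1$ are those of (9) and Lemma 3 below. Both are polynomial in $d$ and $\kappa$. Let $s_0$ be the least power of two with $s_0\ge2dp$, and set

$$\eta=\frac{\log(pn)}{\sqrt n},\qquad\tau=6C_1\eta,\qquad s_*=\max\{1,\,4C_1^2\tau^2s_0\}.$$

There are $R=1+\log_2s_0$ batches, each with $n'=\lfloor n/(2R)\rfloor$ sign vectors per block. If $n<2R$ or $C_1\tau>1/2$, the algorithm simply returns $\widehat\Theta=I$.

A *position* is a matrix entry on or above the diagonal. For $M\in\mathbb S_O$, let $\|M\|_{(s)}$ be the maximum of $\langle U,M\rangle$ over $U\in\mathbb S_O$ with $\|U\|_F=1$ and at most $s$ nonzero positions. Taking a $1/2$-net of the unit sphere for each maximal support gives a set $\mathcal U_s$ of such matrices with

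$$|\mathcal U_s|\le(5p^2)^s,\qquad\|M\|_{(s)}\le2\max_{U\in\mathcal U_s}\langle U,M\rangle .$$

In the round with parameter $s$, put $h=10s\log(\kappa pn)$ and $\theta=\sqrt{n'/h}$. Assign each position in $O$ to one block that contains it. This splits any $H\in\mathbb S_O$ as $\sum_kH^{(k)}$, where $H^{(k)}$ is symmetric and supported on $V_k\times V_k$, and $\sum_k\|H^{(k)}\|_F^2=\|H\|_F^2$. Let $\bar H^{(k)}$ be $H^{(k)}$ with its eigenvalues of magnitude above $\theta$ set to zero. If $S_{k,1},\dots,S_{k,n'}$ are the current sign vectors of block $k$, then

$$\widehat\ell(H)=\frac1{n'}\sum_k\sum_{j=1}^{n'}S_{k,j}^\top\bar H^{(k)}S_{k,j},\qquad\ell_\Omega(H)=\sum_k\langle\bar H^{(k)},T(\Omega)\rangle .$$

## Appendix B: Proofs

### Proof of Theorem 1

In this proof and that of Lemma 1, $c$, $C$ and the constants in $O(\cdot)$ are universal. Put

$$q=2^{-1/2+\epsilon},\qquad\beta=q^2-\tfrac12\in[\epsilon/2,\,1/4],\qquad\zeta=c_0\beta^4,\qquad\kappa_0=\zeta^{-5},\qquad\sigma=3\kappa_0\nu,$$

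where $c_0$ is a small universal constant. By choosing $C_0$ large, we can make $\kappa_\epsilon$ exceed any fixed multiple of a fixed power of $\kappa_0$. In particular, (4) gives $\sigma\le\zeta^2$ and $m\ge16$.

Call a pair $(u,g)$ of real numbers *admissible* if $1/2\le|u|\le4$ and $|ug-1|\le\beta$. Call a symmetric matrix *regular* if its entries lie in $[1/2,2]$ and its eigenvalues lie in $[\zeta^2,6]$. The following lemma carries a perturbation down one level of the tree.

**Lemma 1.** *Let $(u,g)$ be admissible and $0<s\le\zeta^2$. There are admissible pairs $(u_1,g_1),(u_2,g_2)$ and regular $3\times3$ matrices $M^{(0)},M^{(1)}$ such that*

$$(M^{(1)})^{-1}-(M^{(0)})^{-1}=s\operatorname{diag}(-u,qu_1,qu_2),$$

$$\operatorname{diag}M^{(i)}=\mathbf 1-i\,\zeta s\,(g,qg_1,qg_2)^\top\qquad(i=0,1).$$

**Step 1: the tree.** Let $L$ be the largest integer with $2^{L+3}\le m$. Take a complete binary tree whose edges have depths $0,\dots,L$. Color its edges with $1,2,3$ so that adjacent edges differ, giving the root edges $o_1,o_2$ the colors $1,2$.

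We assign an admissible pair $(u_e,g_e)$ to each edge $e$. If $e$ has depth $l$, we write

$$t_e=\sigma q^lu_e,\qquad h_e=\zeta\sigma q^lg_e .$$

At the root, let $M_o^{(0)}$ be the $2\times2$ matrix with unit diagonal and off-diagonal entry $\sqrt{1-\zeta}$. Define

$$M_o^{(1)}=\big((M_o^{(0)})^{-1}+\sigma\operatorname{diag}(1,-1)\big)^{-1}.$$

By the expansion (12) below, both matrices are regular, and $\operatorname{diag}M_o^{(1)}=\mathbf 1-\zeta\sigma(1,-1)^\top+O(\sigma^2)$. This diagonal is therefore $(1-h_{o_1},1-h_{o_2})$ for admissible pairs of the form $(1,1+O(\zeta))$ and $(-1,-1+O(\zeta))$.

Now proceed down the tree. At a non-leaf vertex $v$ below an edge $e$ of depth $l$, apply Lemma 1 to $(u_e,g_e)$ with $s=\sigma q^l$. This defines matrices $M_v^{(i)}$ and the pairs of the two child edges. Since $2^L>m/16$, every leaf edge satisfies

$$|t_e|+|h_e|\le\gamma:=5\sigma q^L\le60\kappa_0\nu\,m^{-1/2+\epsilon}. \tag{5}$$

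**Step 2: the models.** Give each edge $e$ a variable $a_e$ at its upper end and a variable $b_e$ at its lower end. Give each leaf edge two more variables $c_e,y_e$, and give the root one more variable $w$.

Fix $i\in\{0,1\}$ and a color-preserving permutation $\pi$ of the leaf edges. The centered Gaussian law $P_{i,\pi}$ consists of independent groups, one for each vertex.

- *Root.* Here $w\sim\mathcal N(0,1)$. Given $w$, the vector $(a_{o_1},a_{o_2})$ has precision $M_o^{(i)}$ and mean $\mu w$, where $\mu=(M_o^{(0)})^{-1}(1,0)^\top$.
- *Other non-leaf vertex $v$,* with parent edge $e$ and child edges $e',e''$. The vector $(b_e,a_{e'},a_{e''})$ has precision $M_v^{(i)}$.
- *Leaf below $e$.* The pair $(c_e,y_{\pi(e)})$ has unit variances and correlation $r_e$. The variable $b_e$ is $c_e$ plus independent noise of variance $v_e=1+2\gamma-it_e$.

We choose $r_e\ge0$, depending on $i$, so that

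$$\frac1{v_e}+\frac1{1+v_e-r_e^2}-\frac1{1+v_e}=1-ih_e. \tag{6}$$

To see that this is possible, let $D_e=1-ih_e-1/v_e$. By (5), $v_e(1-ih_e)\ge1+\gamma-2\gamma^2\ge1$, so $D_e\ge0$. Also $D_e\le|h_e|+v_e-1\le3\gamma$. Thus (6) is solved by

$$r_e^2=\frac{D_e(1+v_e)^2}{1+D_e(1+v_e)}\le15\gamma .$$

The nodes of the graphical model are as follows. For an edge $e$ of color $j$, place

$$x_e=\frac{a_e+b_e}{\sqrt2}\ \text{ in }A_j^+,\qquad z_e=\frac{a_e-b_e}{\sqrt2}\ \text{ in }A_j^- .$$

If $e$ is a leaf edge, also place $c_e$ in $A_{j+1}^+$ and $y_e$ in $A_{j+1}^-$, with indices modulo 3. Place $w$ in $A_3^+$. Each of the six sets receives fewer than $2^{L+3}\le m$ variables. All remaining nodes are independent standard normals.

The change of variables $(a_e,b_e)\mapsto(x_e,z_e)$ is orthogonal. A covariance or precision entry between two nodes can therefore be nonzero only if they involve a common group. By the coloring, the only unobserved pairs of this kind are $(x_e,z_e)$ and $(c_e,y_{\pi(e)})$. The precision entry at $(x_e,z_e)$ is half the difference between the diagonal precision entries of $a_e$ and $b_e$. For a non-leaf edge both equal $1-ih_e$, so this entry vanishes.

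**Step 3: the MAD$_{\rm GQ}$ solution.** Modify each leaf group by keeping the laws of $(b_e,c_e)$ and $(b_e,y_{\pi(e)})$, and making $c_e$ and $y_{\pi(e)}$ conditionally independent given $b_e$. This changes only the unobserved covariance of $(c_e,y_{\pi(e)})$, and it makes their precision entry zero.

The diagonal precision entry of $b_e$ becomes

$$\frac1{\operatorname{Var}(b_e\mid c_e)}+\frac1{\operatorname{Var}(b_e\mid y_{\pi(e)})}-\frac1{\operatorname{Var}(b_e)},$$

which is the left side of (6). So the entry at $(x_e,z_e)$ now vanishes for leaf edges too. By (1), the modified precision matrix is $\widetilde\Theta$.

Before and after the modification, each leaf covariance is within $O(\sqrt\gamma)$ of the positive definite matrix $\left(\begin{smallmatrix}2&1&0\\1&1&0\\0&0&1\end{smallmatrix}\right)$. Hence $\|\Theta-\widetilde\Theta\|_\infty\le C\sqrt\gamma$.

**Step 4: the assumptions.** A tree edge meets at most four other edges. Counting the nodes that share a group shows that each row of $\Theta$ and $\widetilde\Theta$ has at most 9 nonzero entries, and each row of $\widetilde\Sigma$ has at most 10. Regularity and $\|\mu\|_2\le2/\zeta$ place the eigenvalues of every group precision matrix in $[1/\kappa_0,\kappa_0]$. The same then holds for $\Theta$ and $\widetilde\Theta$.

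The precision entries between $(a_{o_1},a_{o_2})$ and $w$ are

$$-M_o^{(i)}\mu=-(1,0)^\top+i\sigma M_o^{(1)}(1,0)^\top .$$

Under $P_{i,\pi}$, the precision entry between $b_e$ and $y_{\pi(e)}$ is zero. Consequently $E_O$ consists of:

- all pairs between $\{x_e,z_e\}$ and $\{x_{e'},z_{e'}\}$ for adjacent tree edges $e,e'$, with magnitude at least $1/4$;
- the pairs joining $c_e$ to $x_e,z_e$, and joining $w$ to $x_{o_1},z_{o_1}$, with magnitude at least $1/2$;
- only when $i=1$, the pairs joining $w$ to $x_{o_2},z_{o_2}$, with magnitude at least $\sigma/3$.

Thus $E_O$ determines $i$ and does not depend on $\pi$.

The node variances lie in $[1/\kappa_0,\kappa_0]$ and do not depend on $i$ or $\pi$. Rescale them to one. This commutes with (1), multiplies each precision entry by a factor in $[1/\kappa_0,\kappa_0]$, and leaves the eigenvalues in $[\kappa_0^{-2},\kappa_0^2]$. The observed edges now have magnitude at least $\sigma/(3\kappa_0)=\nu$, and the absolute row sums of $\widetilde\Sigma$ are at most 10. By (4) and (5),

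$$\|\Theta-\widetilde\Theta\|_\infty\le C\kappa_0^{3/2}\big(\nu m^{-1/2+\epsilon}\big)^{1/2}\le\min\{\nu/4,\ \kappa_\epsilon m^{-1/4+\epsilon/2}\}.$$

All the stated properties of the models follow.

**Step 5: indistinguishability.** Let $Q_i$ be the model of Step 2 with every $r_e$ replaced by zero. Passing from $Q_0$ to $Q_1$ adds $t_e$ to $\operatorname{Var}(a_e)$, subtracts $t_e$ from $\operatorname{Var}(b_e)$, and changes no other covariance. In terms of the nodes, only the unobserved covariances of the pairs $(x_e,z_e)$ change. So $Q_0$ and $Q_1$ have the same law on every block.

**Lemma 2.** *Let $\bar P_i$ be the average of $P_{i,\pi}^{\otimes N}$ over all color-preserving $\pi$. If $15\gamma N\le1/200$, then $\mathrm{TV}(\bar P_i,Q_i^{\otimes N})\le1/8$.*

For $N=Kn$, the sample size condition and (5) give $15\gamma N\le900\kappa_0/\kappa_\epsilon\le1/200$. The block data are a function of $N$ complete observations. Their laws under $\bar P_0$ and $\bar P_1$ are therefore within total variation $1/4$. Any estimator of $E_O$ gives a test of $i$, and the average error of this test is at least $(1-1/4)/2=3/8$. ∎

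### Proof of Theorem 2

In this proof and those of Lemmas 3 and 4, $C$ denotes a quantity bounded by a fixed polynomial in $d$ and $\kappa$.

**Lemma 3.** *Let $S=\operatorname{sign}(Z)$, where $Z$ is centered Gaussian with covariance eigenvalues in $[1/\kappa,\kappa]$. There is $C_2\ge1$, polynomial in $\kappa$, such that for symmetric $A$ and $|\lambda|\le1/(C_2\|A\|_2)$,*

$$\log\mathbb E\exp\big(\lambda(S^\top AS-\mathbb ES^\top AS)\big)\le C_2\lambda^2\|A\|_F^2 .$$

**Lemma 4.** *For $\Omega,\Omega'\in\mathcal P$, we have $\|T(\Omega)\|_2\le\kappa$ and $\|T(\Omega)-T(\Omega')\|_F\le C\|\Omega-\Omega'\|_F$. If $\Omega_1,\Omega_1'\in\mathcal P$ are within $\tau$ of $\Omega,\Omega'$ in $\|\cdot\|_\infty$, then $\mathcal R_{\Omega,\Omega'}-\mathcal R_{\Omega_1,\Omega_1'}$ has norm at most $C\tau$ on $(\mathbb S_O,\|\cdot\|_F)$.*

If $n<2R$ or $C_1\tau>1/2$, then $\eta\ge1/C$, and the claim follows from $\|I-\widetilde\Theta\|_\infty\le\kappa$. Assume otherwise. Then $n'\ge n/(4R)$, so in each round

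$$1/\theta\le C\sqrt s\,\eta. \tag{7}$$

**Step 1: any two survivors are close.** Every $H\in\mathcal H$ has $\|H\|_F\le1$. The magnitudes of the eigenvalues removed from the matrices $H^{(k)}$ therefore sum to at most $1/\theta$. By Lemma 4, $|\ell_\Omega(H)-\langle H,T(\Omega)\rangle|\le\kappa/\theta$. Any two survivors $\Omega,\Omega'$ of the round thus satisfy

$$|\langle H,T(\Omega)-T(\Omega')\rangle|\le(6C_2+2\kappa)/\theta\qquad\text{for all }H\in\mathcal H. \tag{8}$$

In (2), replace $\mathcal R_{\Omega,\Omega'}$ by its value at the nearest points of $\mathcal C_\tau$, and maximize over $U\in\mathcal U_s$. By (7), (8) and Lemma 4,

$$\|\Omega-\Omega'\|_{(s)}\le C_1\sqrt s\,\eta+C_1\tau\|\Omega-\Omega'\|_F, \tag{9}$$

where $C_1$ does not depend on $\tau$.

In the first round, the left side is the Frobenius norm, because $s_0\ge2dp$. Since $C_1\tau\le1/2$, all survivors from then on satisfy $\|\Omega-\Omega'\|_F\le2C_1\sqrt{s_0}\,\eta$. Substituting this in (9) gives, after every round,

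$$\|\Omega-\Omega'\|_{(s)}\le C_1\eta\,(\sqrt s+\sqrt{s_*}). \tag{10}$$

**Step 2: the nets are small.** We claim that, at the start of the round with parameter $s$, any two members of $\mathcal C$ differ by more than $\tau/2$ in at most $s$ positions.

For $s=s_0$ this follows from sparsity. After a round with $s>s_*$, having $s/2$ such positions would give

$$\|\Omega-\Omega'\|_{(s)}>\frac\tau2\sqrt{s/2}>2C_1\eta\sqrt s,$$

contrary to (10). This proves the claim for $s/2$.

Fix one member of $\mathcal C$. Classify every member by the positions where it differs from the fixed one by more than $\tau/2$, and by the intervals of a grid of mesh $\tau$ on $[-\kappa,\kappa]$ that contain those entries. Members of one class are within $\tau$ of each other. Since $1/\tau\le\sqrt n$,

$$|\mathcal C_\tau|\le\big(1+p^2(2\kappa/\tau+1)\big)^s\le(4\kappa p^2\sqrt n)^s,\qquad|\mathcal H|\le(80\kappa^2p^6n)^s\le e^h .$$

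**Step 3: $\widetilde\Theta$ survives.** Conditionally on the earlier batches, $\mathcal H$ is fixed and the current sign vectors are independent. Lemma 3 applies to them, because $\Sigma_{V_k,V_k}=\widetilde\Sigma_{V_k,V_k}$. For $H\in\mathcal H$, it gives

$$\log\mathbb E\exp\big(\lambda(\widehat\ell(H)-\ell_{\widetilde\Theta}(H))\big)\le C_2\lambda^2/n'\qquad\text{for }|\lambda|\le\frac{n'}{C_2\theta}=\frac{h\theta}{C_2}.$$

At $\lambda=\pm h\theta/C_2$, the right side is at most $h$. By Markov's inequality, a deviation above $3C_2/\theta$ has probability at most $2e^{-2h}$. Thus the round removes $\widetilde\Theta$ with probability at most $2e^{-h}$. These probabilities sum to less than $1/p$.

In the last round $s\le s_*$. If $\widetilde\Theta$ survives, (10) gives

$$\|\widehat\Theta-\widetilde\Theta\|_\infty\le2C_1\eta\sqrt{s_*}\le C(\eta+\sqrt p\,\eta^2).$$

When this is less than $\nu/4$, Assumption 1 shows that thresholding at $\nu/2$ returns $E_O$. ∎

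### Proof of Theorem 3

**The designs.** A chordal graph has a simplicial vertex, and the cell of that vertex is simplicial. Deleting the cell preserves chordality, so chordal designs are reducible.

A cell that belongs to only one block is always simplicial. Delete all such cells. If $K\le3$, any two remaining cells share a block. If $K=4$, the only unobserved pairs left are the three complementary pairs of two-block cells. If one of these six cells is empty, the design is reducible. Otherwise, $m$ nodes from each form an $m$-octahedron.

**The sample size.** Here constants depend on $K,d,\kappa$. There are at most $2^K$ cells, so $\|M_O\|_2\le4^K\|M\|_2$ for every $M$. The main step is the following dimension-free inequality.

**Lemma 5.** *Let the design be reducible. Let $\Omega,\Omega'$ be symmetric and supported on $O$, with eigenvalues in $[1/\kappa,\kappa]$ and inverses $\Sigma,\Sigma'$. Every matrix $X$ supported on $O$, symmetric or not, satisfies $\|X\|_2\le C(K,\kappa)\|(\Sigma X\Sigma')_O\|_2$.*

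We turn this into an entrywise bound with exponential weights, following Combes and Thomas (1973). Let $\Omega,\Omega'\in\mathcal P$ and $W=(\Sigma'-\Sigma)_O$. Fix a node $i$ and an integer $r\ge1$. Let $D$ be diagonal with

$$D_{jj}=\exp\big(-a\min\{\operatorname{dist}(i,j),r\}\big),$$

where distance is measured in the union of the graphs of $\Omega$ and $\Omega'$.

Bounding row and column sums gives $\|D\Omega D^{-1}-\Omega\|_2\le d\kappa(e^a-1)$. For small $a>0$, it follows that $\|D\Sigma D^{-1}-\Sigma\|_2\le Ca$. The same holds for $D^{-1}\Sigma'D-\Sigma'$.

The matrix $X=D(\Omega-\Omega')D$ satisfies $DWD=\big((D\Sigma D^{-1})X(D^{-1}\Sigma'D)\big)_O$. Lemma 5 therefore yields

$$\|X\|_2\le C\|DWD\|_2+Ca\|X\|_2 .$$

Fix $a$ so that $Ca\le1/2$. At most $(2d)^r$ nodes have distance less than $r$ from $i$, and all other nodes have weight $e^{-ar}$. Hence

$$\|DWD\|_2\le(2d)^r\|W\|_\infty+3e^{-ar}\|W\|_2 .$$

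Also $\|W\|_2\le C$, and the entries in row $i$ of $\Omega-\Omega'$ have magnitude at most $e^a\|X\|_2$. Since $i$ was arbitrary,

$$\|\Omega-\Omega'\|_\infty\le C\big((2d)^r\|W\|_\infty+e^{-ar}\big). \tag{11}$$

For $(i,j)\in O$, let $\widehat T_{ij}$ be the average of $S_iS_j$ over $\lfloor n/2\rfloor$ independent sign vectors from a block containing both nodes. By Hoeffding's inequality, $\|(\widehat T-T(\widetilde\Theta))_O\|_\infty\le C\sqrt{\log p/n}$ with probability at least $1-1/p$.

Let $\widehat\Theta$ minimize $\|(\widehat T-T(\Omega))_O\|_\infty$ over the compact set $\mathcal P$. On this event, (11) applies to $\widehat\Theta$ and $\widetilde\Theta$ with $\|W\|_\infty\le C\sqrt{\log p/n}$. Choose $r$, and then $n/\log p$, large enough that the right side of (11) is below $\nu/4$. Thresholding at $\nu/2$ recovers $E_O$. ∎

### Proof of Theorem 4

(a) Put $g=\kappa\|\Theta_{O^c}\|_F\le\kappa\sqrt{dp}\,\|\Theta_{O^c}\|_\infty\le1/4$. Let $\mu_j$ be the eigenvalues of $\Theta^{1/2}\widetilde\Sigma\Theta^{1/2}$, and let $x^2=\sum_j(\mu_j-1)^2$. By (1),

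$$\frac{x^2}{1+x}\le\sum_j\frac{(\mu_j-1)^2}{\mu_j}=\langle\Theta-\widetilde\Theta,\widetilde\Sigma-\Sigma\rangle=\langle\Theta_{O^c},\widetilde\Sigma-\Sigma\rangle\le gx .$$

Hence $x\le g/(1-g)$, and

$$\|\Theta-\widetilde\Theta\|_F\le\kappa\Big(\sum_j(1-1/\mu_j)^2\Big)^{1/2}\le\frac{\kappa x}{1-x}\le2\kappa g .$$

(b) Use the construction in the proof of Theorem 1 with $r_e=0$ and $v_e=1-it_e$. As in Step 5 there, the two models have the same $\Sigma_O$. Their only possible unobserved precision entries are at $(x_e,z_e)$ for leaf edges, with value

$$\frac12\Big(1-ih_e-\frac1{1-it_e}\Big).$$

This is zero for $i=0$ and $O(\gamma)$ for $i=1$. Thus model 0 is the MAD$_{\rm GQ}$ solution of both models. The bounds on sparsity, eigenvalues and observed edges in Step 4 are unchanged, and the two sets $E_O$ differ. After rescaling, (5) bounds the unobserved entries by $C\kappa_0\gamma\le\kappa_\epsilon\nu m^{-1/2+\epsilon}$. ∎

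### Proof of Lemma 1

Since $|u/q|<6$, we can write $u/q=\bar u_1+\bar u_2$ with $1\le|\bar u_j|\le3$. Take equal halves if $|u/q|\ge2$, and otherwise take $\bar u_2=-\operatorname{sign}(u)$. Put

$$\mathbf u=(-u,q\bar u_1,q\bar u_2)^\top,\qquad\mathbf g=(g,q/\bar u_1,q/\bar u_2)^\top .$$

Then $\mathbf 1^\top\mathbf u=0$ and $\mathbf g^\top\mathbf u=2q^2-ug\in[\beta,3\beta]$. The positivity of this inner product is where $q>1/\sqrt2$ is needed. The matrix

$$G=\frac{\mathbf g\mathbf g^\top}{\mathbf g^\top\mathbf u}+I-\frac{\mathbf u\mathbf u^\top}{\|\mathbf u\|_2^2}$$

satisfies $G\mathbf u=\mathbf g$ and $\|G\|_2\le C/\beta$.

It also satisfies $G\succeq c\beta^2I$. Indeed, write $x=\alpha\mathbf u+x_\perp$ with $x_\perp\perp\mathbf u$. Both $\|x_\perp\|_2$ and $|\mathbf g^\top x|$ are at most $(x^\top Gx)^{1/2}$, and $\beta|\alpha|\le|\mathbf g^\top x|+C\|x_\perp\|_2$.

Let $\omega$ be the vector of diagonal entries of $G$, and define

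$$M=M^{(0)}=\mathbf 1\mathbf 1^\top+\frac\zeta4\big(2G-\omega\mathbf 1^\top-\mathbf 1\omega^\top\big)=\Big(\mathbf 1-\frac\zeta4\omega\Big)\Big(\mathbf 1-\frac\zeta4\omega\Big)^{\!\top}+\frac\zeta2G-\frac{\zeta^2}{16}\omega\omega^\top .$$

This matrix has unit diagonal and entries $1+O(\zeta/\beta)$, so $\|M\|_2\le4$. Its least eigenvalue is at least $c\zeta\beta^2-C\zeta^2/\beta^2$, which exceeds $2\zeta^2$ when $c_0$ is small.

We use a general expansion. If $M\succ0$ has $\|M\|_2\le4$, $D$ is diagonal with bounded entries, and $s$ is small, then

$$(M^{-1}+sD)^{-1}=M^{1/2}\big(I+sM^{1/2}DM^{1/2}\big)^{-1}M^{1/2}=M-sMDM+O(s^2), \tag{12}$$

and this matrix lies between $M/2$ and $3M/2$ in the semidefinite order.

For $y\in[-1,1]$, let $\mathbf u_y$ be $\mathbf u$ with $\zeta(y+\omega^\top\mathbf u/2)$ added to its last coordinate. Define $M^{(1)}=(M^{-1}+s\operatorname{diag}\mathbf u_y)^{-1}$. By (12), both $M^{(0)}$ and $M^{(1)}$ are regular. The diagonal of $M\operatorname{diag}(\mathbf u_y)M$ is

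$$(M\circ M)\mathbf u_y=\Big[\mathbf 1\mathbf 1^\top+\frac\zeta2\big(2G-\omega\mathbf 1^\top-\mathbf 1\omega^\top\big)\Big]\mathbf u_y+O(\zeta^2/\beta^2)=\zeta(\mathbf g+y\mathbf 1)+O(\zeta^2/\beta^2).$$

Since $s\le\zeta^2$, it follows that

$$\mathbf g_y:=\frac{\mathbf 1-\operatorname{diag}M^{(1)}}{\zeta s}=\mathbf g+y\mathbf 1+O(c_0\beta^2).$$

The left side is continuous in $y$. By the intermediate value theorem, its first coordinate equals $g$ exactly for some $y=O(c_0\beta^2)$.

For this $y$, write $\mathbf u_y=(-u,qu_1,qu_2)^\top$ and $\mathbf g_y=(g,qg_1,qg_2)^\top$. The two identities of the lemma hold by definition. Finally, $(u_j,g_j)=(\bar u_j,1/\bar u_j)+O(c_0\beta^2)$, which is admissible when $c_0$ is small. ∎

### Proof of Lemma 2

This is the cycle calculation of K and Nazer (2022) and Elimelech and Huleihel (2023), with unequal correlations.

Given all the $c_e$ and $y_e$, the other variables have the same law under $P_{i,\pi}$ and $Q_i$. By Mehler's formula, the likelihood ratio for one observation is

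$$\Lambda_\pi=\prod_e\sum_{k\ge0}r_e^k\,\mathrm{He}_k(c_e)\,\mathrm{He}_k(y_{\pi(e)}),$$

where the $\mathrm{He}_k$ are the orthonormal Hermite polynomials. In $\mathbb E_{Q_i}\Lambda_\pi\Lambda_{\pi'}$, orthogonality forces the degree $k$ to be constant along each cycle $\mathcal Z$ of $\pi^{-1}\pi'$. With $\rho=15\gamma$, this gives

$$\mathbb E_{Q_i}\Lambda_\pi\Lambda_{\pi'}=\prod_{\mathcal Z}\Big(1-\prod_{e\in\mathcal Z}r_e^2\Big)^{-1}\le\prod_{\mathcal Z}\big(1-\rho^{|\mathcal Z|}\big)^{-1}.$$

Since $N\rho\le1/2$, we have $(1-\rho^k)^{-N}\le1+2N\rho^k$.

Let $Z_k$ count the $k$-cycles of a uniform permutation. Counting families of disjoint cycles shows that $\mathbb E\prod_k\binom{Z_k}{j_k}\le\prod_k(k^{j_k}j_k!)^{-1}$. Hence

$$\mathbb E\prod_k(1+2N\rho^k)^{Z_k}\le\exp\Big(\sum_k\frac{2N\rho^k}k\Big)\le e^{4N\rho}.$$

For independent uniform $\pi,\pi'$, the permutation $\pi^{-1}\pi'$ is uniform on each of the three color classes, independently. Therefore

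$$\chi^2(\bar P_i,Q_i^{\otimes N})\le e^{12N\rho}-1\le e^{0.06}-1<1/16 .$$

The claim follows from $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. ∎

### Proof of Lemma 3

A random vector $S$ has *convex concentration with constant $\varrho$* if $\mathbb P(|\varphi(S)-\mathbb E\varphi(S)|\ge t)\le2e^{-t^2/\varrho^2}$ for all convex 1-Lipschitz $\varphi$ and all $t>0$. For a centered vector with this property, Theorem 2.3 of Adamczak (2015) gives

$$\mathbb P\big(|S^\top AS-\mathbb ES^\top AS|\ge t\big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\varrho^4\|A\|_F^2},\frac t{\varrho^2\|A\|_2}\Big\}\Big)$$

with a universal $c>0$. Integrating this tail bounds the $L^j$ norm of the centered form by a universal multiple of $\varrho^2(\sqrt j\,\|A\|_F+j\|A\|_2)$. Summing the exponential series then gives the lemma, provided that $\varrho$ is polynomial in $\kappa$.

To bound $\varrho$, we use the decomposition with which Barber and Kolar (2018) treat linear forms in $S$. Write $Z=Y+\kappa^{-1/2}\xi$, where $\xi$ is standard Gaussian and independent of the Gaussian vector $Y$.

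Given $Y$, the signs are independent. Talagrand's inequality for convex functions of independent bounded variables (see Ledoux, 2001) shows that $\varphi(S)$ is conditionally sub-Gaussian around $F(Y)=\mathbb E[\varphi(S)\mid Y]$, with a universal constant.

Differentiating the Gaussian density gives

$$\nabla F(y)=\sqrt\kappa\,\mathbb E\big[\xi\,(\varphi(S)-F(y))\mid Y=y\big].$$

By Cauchy–Schwarz in each direction, $\|\nabla F(y)\|_2^2\le\kappa\operatorname{Var}(\varphi(S)\mid Y=y)=O(\kappa)$. Since $\|\operatorname{Cov}Y\|_2\le\kappa$, Gaussian concentration shows that $F(Y)$ is sub-Gaussian around its mean with constant $O(\kappa)$. Adding the two deviations gives $\varrho=O(\kappa)$. ∎

### Proof of Lemma 4

The power series of $\frac2\pi\arcsin$ has nonnegative coefficients that sum to one, and no constant term. Entrywise multiplication by a correlation matrix does not increase the spectral norm, by the Schur product theorem. Hence $\|T(\Omega)\|_2\le\|\Omega^{-1}\|_2\le\kappa$.

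The off-diagonal entries of $\Omega^{-1}$ have magnitude at most $1-1/\kappa$, and $\arcsin$ is $\sqrt\kappa$-Lipschitz on that range. Together with $\Sigma'-\Sigma=\Sigma(\Omega-\Omega')\Sigma'$, this proves the Frobenius bound.

By sparsity, $\|\Omega-\Omega_1\|_2\le2d\tau$, so $\|\Omega^{-1}-\Omega_1^{-1}\|_2\le2d\kappa^2\tau$. The same holds for the primed matrices. Thus $\mathcal L$ changes by at most $4d\kappa^3\tau$ in norm, and $\mathcal L^{-1}$ by at most $4d\kappa^7\tau$. The entries of $T$ and $T'$, and hence those of $J$, change by at most $C\tau$. Since $\|J\|_\infty\le\pi/2$ and $\|\mathcal L^{-1}\|\le\kappa^2$, the last claim follows. ∎

### Proof of Lemma 5

Write $\Sigma X\Sigma'=W+Y$, with $W$ supported on $O$ and $Y$ supported on $O^c$. We use induction on the number of deleted cells.

*No deletions.* Let $P$ and $Q$ be the unions of the two unobserved pairs of cells. Either may be empty. Then $Y$ consists of blocks $Y_P$ on $P\times P$ and $Y_Q$ on $Q\times Q$.

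Let $\Pi$ be the map on $P\times P$ matrices that erases the two diagonal cell blocks. It equals $Z\mapsto(Z-FZF)/2$ for a diagonal sign matrix $F$, so it contracts the spectral norm. It also commutes with multiplication by the block diagonal matrices $\Omega_{PP}$, $\Omega'_{PP}$ and their powers.

Since $X=\Omega(W+Y)\Omega'$ and $\Pi(X_{PP})=0$,

$$\Omega_{PP}Y_P\Omega'_{PP}=-\Pi\big(\Omega_{PQ}Y_Q\Omega'_{QP}\big)-\Pi\big((\Omega W\Omega')_{PP}\big).$$

Put $\widehat Y_P=\Omega_{PP}^{1/2}Y_P\Omega_{PP}'^{1/2}$, and define $\widehat Y_Q$ likewise. The matrix $Z=\Omega_{PP}^{-1/2}\Omega_{PQ}\Omega_{QQ}^{-1/2}$ has norm at most $1-\kappa^{-2}$, because $\left(\begin{smallmatrix}I&Z\\Z^\top&I\end{smallmatrix}\right)\succeq\kappa^{-2}I$. The same holds for $\Omega'$. Therefore

$$\|\widehat Y_P\|_2\le(1-\kappa^{-2})\|\widehat Y_Q\|_2+\kappa^3\|W\|_2,$$

and the same inequality holds with $P$ and $Q$ exchanged. Both norms are thus at most $\kappa^5\|W\|_2$. This gives $\|Y\|_2\le\kappa^6\|W\|_2$ and $\|X\|_2\le2\kappa^8\|W\|_2$.

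*Inductive step.* Let $A$ be the first deleted cell, let $R=A^c$, and let $B\subset R$ be the set of nodes observed with $A$. Then $B\times B\subset O$.

Let $G$ be $-\Omega_{AA}^{-1}\Omega_{AB}$, padded with zeros, and let $\Lambda=\Omega_{AA}^{-1}\oplus\Sigma_{RR}$. Then

$$\Sigma=(I+G)\Lambda(I+G)^\top,\qquad(I+G)^{-1}=I-G,\qquad\|G\|_2\le\kappa^2 .$$

The Schur complement $\Sigma_{RR}^{-1}$ differs from $\Omega_{RR}$ only on $B\times B$, so it is supported on $O$. Its eigenvalues lie in $[1/\kappa,\kappa]$. Define $G',\Lambda'$ in the same way from $\Omega'$.

Left multiplication by $G^\top$ and right multiplication by $G'$ preserve support in $O$, because the resulting matrices are supported on $(A\cup B)\times(A\cup B)$. Their adjoints, left multiplication by $G$ and right multiplication by $G'^\top$, therefore preserve support in $O^c$. Hence $\widehat X=(I+G)^\top X(I+G')$ is supported on $O$, and

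$$(\Lambda\widehat X\Lambda')_O=\big((I-G)W(I-G')^\top\big)_O$$

has norm at most $C\|W\|_2$.

The $AA$, $AB$ and $BA$ blocks of the left side are

$$\Omega_{AA}^{-1}\widehat X_{AA}\Omega_{AA}'^{-1},\qquad\Omega_{AA}^{-1}\widehat X_{AB}\Sigma'_{BB},\qquad\Sigma_{BB}\widehat X_{BA}\Omega_{AA}'^{-1}.$$

These bound the corresponding blocks of $\widehat X$. The $RR$ block is $(\Sigma_{RR}\widehat X_{RR}\Sigma'_{RR})_O$, which bounds $\widehat X_{RR}$ by the inductive hypothesis. All other entries of $\widehat X$ vanish. Thus $\|X\|_2\le C\|\widehat X\|_2\le C\|W\|_2$. ∎
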